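# On-line tracking of a smooth regression function by an equally smooth estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with Lipschitz $k$-th derivative is observed in Gaussian noise. It has to be followed on-line by a path from the same smoothness class. Neither requirement alone affects the minimax rate, but together they change it. We find the pointwise minimax risk, with its exact constant, for every $k$, every derivative and every dimension. The error has order $(\log n/n)^{1/(2k+3)}$ for a scalar function and $n^{-1/(2k+4)}$ for a vector function. We also find the order of the risk when the estimator may exceed the Lipschitz constant by a factor $1+\varepsilon$, uniformly in $\varepsilon\in[0,1]$.

## 1. Introduction

We study the tracking of a function $f:[0,T]\to\mathbb R^d$ from the observations
$$X_i=f(i/n)+\sigma\xi_i,\qquad 1\le i\le nT,\tag{1.1}$$
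where the $\xi_i$ are independent standard Gaussian vectors. Let $k\ge0$ be an integer, $\beta=k+1$, and let $|\cdot|$ be the Euclidean norm. The function belongs to the Stone–Ibragimov–Khasminskii class with a known initial state:
$$\Sigma(\beta,L)=\big\{f:\ f(0)=\dots=f^{(k)}(0)=0,\ \ |f^{(k)}(t_2)-f^{(k)}(t_1)|\le L|t_2-t_1|\big\}.$$

The minimax error for $f^{(j)}(t)$ has order $n^{-(\beta-j)/(2\beta+1)}$, see [8], [18]. Khasminskii and Liptser [9] attained this rate by an on-line recursion. Goldentayer and Liptser [6] chose its gain from the Kalman filter of a model in which $f^{(k)}$ is driven by white noise, and minimized the constant in the risk over such gains.

The output of that recursion is not a possible motion. Its speed has order $n^{1/(2\beta+1)}$, and its components are not derivatives of one another. An antenna, a camera or a vehicle that follows a target obeys a constraint of the same kind as the target. This leads to the question:

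> *How accurately can $f\in\Sigma(\beta,L)$ be tracked on-line by a path that itself lies in $\Sigma(\beta,L)$?*

Off-line the constraint is harmless, since an estimate can be projected on the class. On-line the past of the path cannot be revised, and ground lost to a target moving at its limit cannot be recovered.

We answer the question with exact constants, among all estimators. For $d=1$ the answer is governed by the delay in detecting a reversal of $f^{(\beta)}$. For $d\ge2$ it is governed by a slow diffusion of the direction of $f^{(\beta)}$. In that case models driven by white noise, which serve as a design device in [6], produce the least favourable targets, and their Kalman filters produce the optimal trackers.

Exact results for unconstrained estimators are known for integrated loss on Sobolev classes [14], for uniform loss on Hölder classes [10], and for pointwise loss among linear estimators [4], [5]. Optimal causal differentiation in bounded noise is treated in [16]. The closest earlier results that we know come from pursuit theory. Rote [15] showed that if a pursuer in the plane has the speed of the evader and sees it with bounded adversarial errors, the distance can be forced to grow as $t^{1/3}$. Shinar and Glizer [17] solved a linear pursuit game with bounded controls in which estimation is replaced by a prescribed delay. Here the noise is random, the target does not react to the tracker, and the effective delay has to be found. To our knowledge, even the rates below are new.

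**Remark 1.** Some knowledge of the initial state is necessary. A target that starts ahead of the tracker and keeps $f^{(\beta)}$ at its limit is never approached.

## 2. The minimax risk

### 2.1. Preliminaries

A *tracker with margin* $\varepsilon\in[0,1]$ is a random function $\hat f\in\Sigma(\beta,(1+\varepsilon)L)$ such that $\hat f(s)$ depends only on $\{X_i:i/n\le s\}$, for every $s$. Independent randomization is allowed. By convexity it can always be averaged out. Put
$$R_n^j(t,\varepsilon)=\inf_{\hat f}\ \sup_{f\in\Sigma(\beta,L)}\Big(\mathsf E\,|\hat f^{(j)}(t)-f^{(j)}(t)|^2\Big)^{1/2}.$$
Throughout, $t\in(0,T]$ is fixed, $0\le j\le k$, and
$$m=k-j,\qquad N=2\beta+2 .$$

### 2.2. Explicit formulae

**Theorem 1.** *Let $n\to\infty$.*

*(i) If $d=1$, then*
$$R_n^j(t,0)\sim\frac{Lt^m}{m!}\left(\frac{(\beta!)^2\,\sigma^2\log n}{2L^2n}\right)^{1/(2\beta+1)}.$$
*One sequence of trackers attains this value for all $t$ and $j$.*

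*(ii) If $d\ge2$, then*
$$R_n^j(t,0)\sim\frac{Lt^m}{m!}\cdot\frac N\pi\left(\frac{(d-1)N}{2(N-1)(mN+1)}\cdot\frac{\sigma^2t}{L^2n}\right)^{1/N}.$$

The next theorem describes the passage from these rates to the classical ones. Set
$$\psi(\varepsilon)=\log(2/\varepsilon),\quad \varepsilon_n=(\log n/n)^{1/(2\beta+1)}\qquad\text{if } d=1,$$
$$\psi(\varepsilon)=1/\varepsilon,\quad \varepsilon_n=n^{-1/N}\qquad\text{if } d\ge2.$$

**Theorem 2.** *For all large $n$, with constants independent of $n$ and $\varepsilon$,*
$$R_n^j(t,\varepsilon)\asymp
\begin{cases}
\varepsilon^{-m}\big(\psi(\varepsilon)/n\big)^{(\beta-j)/(2\beta+1)},&\varepsilon_n\le\varepsilon\le1,\\
\varepsilon_n,&0\le\varepsilon\le\varepsilon_n .
\end{cases}$$
*For each $n$ and $\varepsilon$, one tracker satisfies the upper bound for all $j$, uniformly in $t\le T$.*

### 2.3. Example 1

Let $k=0$, so that the target and the tracker have the same speed limit $L$. The minimax distance is asymptotically
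$$\Big(\frac{L\sigma^2\log n}{2n}\Big)^{1/3}\quad(d=1),\qquad\quad
\frac4\pi\Big(\frac{2(d-1)L^2\sigma^2t}{3n}\Big)^{1/4}\quad(d\ge2).$$
Without the constraint, its order is $n^{-1/3}$ in every dimension.

### 2.4. Example 2

Let $k=1$, so that both have acceleration at most $L$. The unconstrained error in position has order $n^{-2/5}$. The constrained error is asymptotically
$$t\Big(\frac{2L^3\sigma^2\log n}{n}\Big)^{1/5}\quad(d=1),\qquad\quad
\frac{6t}\pi\Big(\frac{3(d-1)L^4\sigma^2t}{35\,n}\Big)^{1/6}\quad(d\ge2).$$
Thus the rate deteriorates as $k$ grows.

## 3. Error analysis

### 3.1. Continuous time approximation

We may replace (1.1) by
$$dY=f\,ds+\sigma n^{-1/2}dW,$$
where $W$ is a standard Wiener process in $\mathbb R^d$. The argument is that of Brown and Low [2], with attention to causality.

Let $\bar f=f(i/n)$ on $((i-1)/n,i/n]$. Under the drift $\bar f$, the increments of $Y$ multiplied by $n$ have the law (1.1). Conversely, $Y$ on $[0,i/n]$ can be built from $X_1,\dots,X_i$ and independent Brownian bridges. So trackers pass between the two models after a delay of at most $1/n$, which changes $\hat f^{(j)}$ by $O(1/n)$.

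Since $f'$ is bounded on the class, the Hellinger distance between the laws of $Y$ under $f$ and $\bar f$ is $O(n^{-1/2})$. Tracking errors are bounded, and for bounded $U$ and densities $p,q$,
$$\big|\,\|U\sqrt p\|_2-\|U\sqrt q\|_2\big|\le\sup|U|\cdot\|\sqrt p-\sqrt q\|_2 .$$
Hence the risks in the two models differ by $O(n^{-1/2})$. This is negligible in both theorems, and from now on we work in continuous time.

### 3.2. Normalized errors

Choose a unit of time $\lambda>0$ and measure $f$ in units of $L\lambda^\beta$. The model becomes
$$dY=f\,ds+\nu\,dW,\quad 0\le s\le S,\qquad S=\frac t\lambda,\quad \nu^2=\frac{\sigma^2}{nL^2\lambda^{2\beta+1}}.$$
Write
$$\varphi=f^{(k)},\qquad \hat\varphi=\hat f^{(k)},\qquad u=\varphi',\qquad v=\hat\varphi'.$$
All these functions are zero at negative times. Here $u$ is deterministic and $|u|\le1$. For $\varepsilon=0$, the process $v$ is any progressively measurable functional of $Y$ with $|v|\le1$.

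Let $\bar w(x)=(1-x)^m$ and $w(s)=\bar w(s/S)$. Taylor's formula gives
$$R_n^j(t,0)=L\lambda\,\frac{t^m}{m!}\;\mathfrak r(S,\nu),\qquad
\mathfrak r(S,\nu)=\inf_v\sup_u\Big(\mathsf E\Big|\int_0^Sw(u-v)\,ds\Big|^2\Big)^{1/2}.\tag{3.1}$$
In pursuit theory this is known as the reduction to the zero-effort miss, cf. [17]. Define
$$b^2=\int_0^1\Big(\frac{2r^\beta}{\beta!}\Big)^2dr=\frac4{(2\beta+1)(\beta!)^2},\qquad
Z(x)=\frac N\pi\Big(\frac{(d-1)N}{2(N-1)}\int_0^x\bar w^N\Big)^{1/N}.$$

**Proposition 1.** *If $d=1$, $S\to\infty$ and $\nu^2\log S\to b^2/2$, then $\mathfrak r(S,\nu)\to1$.*

**Proposition 2.** *If $d\ge2$ and $S\to\infty$, then $\mathfrak r(S,S^{-1/2})\to Z(1)$.*

The two formulae of Theorem 1 follow from (3.1) on taking, respectively,
$$\lambda^{2\beta+1}=\frac{(\beta!)^2\sigma^2\log n}{2L^2n}\qquad\text{and}\qquad\lambda^N=\frac{\sigma^2t}{L^2n}.$$

### 3.3. Notation and Gaussian bounds

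Write $\operatorname{sat}(x)=x/\max(1,|x|)$. For $\delta\in(0,1]$, fix a probability density $\kappa$ on $\mathbb R$ which is supported in $[0,\delta]$ and is the square of a smooth function. Then $\int\kappa'^2/\kappa<\infty$. We use the preliminary estimates
$$\tilde\varphi(s)=\int_0^s\kappa^{(k)}(s-r)\,dY(r)=(\kappa*\varphi)(s)+\zeta(s),\qquad
\tilde u=\tilde\varphi'=u_0+\eta,$$
where $u_0=\kappa*u$ and $\eta=\zeta'$. We have $|\kappa*\varphi-\varphi|\le\delta$ and $|u_0|\le1$. Each coordinate of $\eta(s)$ has variance at most $a_\kappa\nu^2$, where $a_\kappa=\|\kappa^{(\beta)}\|_2^2$.

Three standard facts are needed, see [1].

**(G1)** Let $K$ be Lipschitz on $[0,\infty)$ with compact support, and let $\zeta_K(s)=\nu\int_0^sK(s-r)\,dW_1(r)$. If a set $I$ is covered by $M$ unit intervals, then for $y\ge0$
$$\mathsf P\Big(\sup_I|\zeta_K|>\nu\|K\|_2\big(\sqrt{2\log M}+y\big)+C_K\nu\Big)\le e^{-y^2/2}.$$
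This is Gaussian concentration on each unit interval, followed by the union bound.

**(G2)** (Anderson's inequality.) Let $\xi$ be a centred Gaussian element of a Hilbert space and $q$ a continuous nonnegative quadratic form. For every fixed $a$, the variable $q(a+\xi)$ is stochastically larger than $q(\xi)$.

**(G3)** If $U$ is a Gaussian polynomial of degree at most two, then $\mathsf P(|U|>y\|U\|_2)\le Ce^{-cy}$, with absolute constants.

## 4. Tracking of a scalar function

This section proves Proposition 1.

### 4.1. Lower bound

The change of measure below is the one used in quickest detection [12].

Fix $\alpha\in(0,1)$ and a tracker with normalized maximal risk $\mathfrak r$. Let $\mathsf P_-$ correspond to $u\equiv-1$ on $[0,S]$. For integers $0\le i<M=\lfloor S/\log S\rfloor$, let $\mathsf P_i$ correspond to $u=-1$ before time $i$ and $u=1$ after it.

The process $U(s)=\int_0^sw(1+v)$ is adapted and nondecreasing, and $\mathsf E_-U(S)\le\mathfrak r$. So we can choose $i$ for which $U_i=U(i+\alpha)-U(i)\in[0,2]$ satisfies $\mathsf E_-U_i\le\mathfrak r/M$.

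Under $\mathsf P_i$, the logarithm of $d\mathsf P_i/d\mathsf P_-$ on $[0,i+\alpha]$ is normal with mean $I$ and variance $2I$, where
$$I=\alpha^{2\beta+1}b^2/(2\nu^2)\sim\alpha^{2\beta+1}\log S .$$
The likelihood ratio therefore exceeds $S^\alpha$ with $\mathsf P_i$-probability $o(1)$, and
$$\mathsf E_iU_i\le S^\alpha\mathfrak r/M+o(1).$$

Under $\mathsf P_i$, since $v\le1$,
$$\int_0^Sw(u-v)\ge2\int_i^{i+\alpha}w-U(i)-U_i .$$
Moreover $\mathsf E_iU(i)=\mathsf E_-U(i)\le\mathfrak r$, and $w\to1$ uniformly on $[0,M]$. Taking expectations gives $(2+o(1))\,\mathfrak r\ge2\alpha-o(1)$. Letting $\alpha\to1$ yields $\liminf\mathfrak r(S,\nu)\ge1$.

### 4.2. The tracker

Define $G_0$ on $[0,\infty)$ by
$$G_0(0)=1,\qquad G_0^{(i)}(0)=0\quad(1\le i\le k),\qquad G_0^{(\beta)}(r)=-c_0(1-r)_+^\beta,$$
with $c_0>0$ chosen so that $G_0(1)=0$. This function is nonincreasing, and on $[1,\infty)$ it is a polynomial of degree at most $k$.

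For any $G\in C^\beta$ with the same initial values, integration by parts gives
$$G*u=\varphi+G^{(\beta)}*f.\tag{4.1}$$
Apply (4.1) to $G_0$ at time $1$, with $u=2$ on $[0,1]$. Then $f(1-r)$ is proportional to $-G_0^{(\beta)}(r)$ and has $L_2$-norm $b$. Hence
$$2\int_0^1G_0+b\,\|G_0^{(\beta)}\|_2=2 .$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $A>1$ put
$$G(r)=G_0(r)\chi(r/A)+\chi'(r/A).$$
Then $G=G_0$ on $[0,A]$, $G\le0$ on $[1,\infty)$, and $\int G\le1-A$. On $[A,2A]$ we have $G^{(\beta)}=O(1/A)$, and $G=0$ beyond $2A$. Thus, with $\varrho=b\|G^{(\beta)}\|_2$, we can fix $A$ so large that
$$2\int G_++\varrho\le2+\delta,\qquad c_G:=1-\varrho-\int G>0.\tag{4.2}$$

Introduce a second linear estimate. By (4.1),
$$\varphi_G(s):=-\int_0^sG^{(\beta)}(s-r)\,dY(r)=\varphi(s)-(G*u)(s)+\zeta_G(s),$$
where $\zeta_G$ is the noise term. Let $\varphi^*(s)$ be the point of $[\varphi_G(s)-c_G,\ \varphi_G(s)+c_G]$ nearest to $\tilde\varphi(s)$. The tracker is the $k$-fold integral of the solution of
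$$\hat\varphi'=\operatorname{sat}\big((\varphi^*-\hat\varphi)/\delta\big),\qquad\hat\varphi(0)=0.\tag{4.3}$$

### 4.3. Upper bound

Fix $s\le S$ and put $\Gamma(r)=\int_r^s(1-u)\ge0$. After the last time $r\le s$ at which $\varphi^*-\hat\varphi\le\delta$, we have $\hat\varphi'=1$. Therefore
$$\varphi(s)-\hat\varphi(s)\le\delta+\sup_{0\le r\le s}\big[\varphi(r)-\varphi^*(r)-\Gamma(r)\big].\tag{4.4}$$

We bound $\varphi-\varphi^*$ in two ways. First, $\varphi^*\ge\min(\tilde\varphi,\varphi_G+c_G)$, and
$$\varphi(r)-\varphi_G(r)-c_G=\int_0^\infty G(a)\big(1+u(r-a)\big)da+\varrho-1-\zeta_G(r).$$
By (4.2),
$$\varphi(r)-\varphi^*(r)\le1+\delta+|\zeta(r)|+|\zeta_G(r)|.\tag{4.5}$$
Second, $\varphi^*\ge\varphi_G-c_G$, which gives
$$\varphi(r)-\varphi^*(r)\le1+\|G\|_\infty\big(\Gamma(r-2A)-\Gamma(r)\big)+\Big(\sup_{[0,S]}|\zeta_G|-\varrho\Big)_+.\tag{4.6}$$
The last term tends to zero in $L_2$ by (G1), because $\nu\sqrt{2\log S}\to b$.

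Consider the deterministic set
$$I=\big\{r\in[0,s]:\ \Gamma(r)<4A\|G\|_\infty,\ \ \|G\|_\infty\big(\Gamma(r-2A)-\Gamma(r)\big)>\delta\big\}.$$
Since $\Gamma(r-2A)-\Gamma(r)\le4A$, inequality (4.6) shows that outside $I$ the bracket in (4.4) is at most $1+\delta$ plus the last term of (4.6).

If $r_1<\dots<r_M$ lie in $I$ and are at least $2A$ apart, then
$$(M-1)\delta/\|G\|_\infty\le\Gamma(r_1)<4A\|G\|_\infty .$$
So $I$ is covered by a number of unit intervals that does not depend on $u$, $s$ or $S$. On $I$ we use (4.5). By (G1), the supremum of its noise terms over $I$ is $O(\nu)$ in $L_2$.

The same argument bounds $\hat\varphi-\varphi$. Thus $|\hat\varphi(s)-\varphi(s)|\le1+2\delta+o(1)$, where $o(1)$ is in $L_2$ and is uniform in $u$ and $s$. By Minkowski's inequality,
$$\big(\mathsf E|\hat f^{(j)}(s)-f^{(j)}(s)|^2\big)^{1/2}\le(1+2\delta+o(1))\,s^m/m!$$
for all $s\le S$ and all $j$. Letting $\delta\to0$ slowly proves Proposition 1. Taking $S=T/\lambda$ proves the last assertion of Theorem 1(i). ∎

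## 5. Tracking of a vector function

This section proves Proposition 2. Here $\nu^2=1/S$.

### 5.1. Motivation

Suppose that $u$ is a slowly turning unit vector. A small angular error of $v$ costs half its square in forward speed. A linear filter for the direction reduces this loss at the price of a delay. Its gain must not exceed one at any frequency, for otherwise an oscillating target makes the tracker travel farther than the target does.

The best compromise will have squared gain $\min(1,\omega^{-N})$. This is the water-filling shape known from minimax prediction [7]; see also [13] for the relation of minimax filtering to channel capacity. We approach it by Kalman filters.

### 5.2. Kalman filter design

For $\ell\ge0$, let $p_\ell$ be the real polynomial with all zeros in $\operatorname{Re}z<0$ such that
$$p_\ell(0)=1,\qquad |p_\ell(i\omega)|^2=1+\omega^N+\dots+\omega^{\ell N}.$$
It is monic. Put $F_\ell=1/p_\ell$ and $H_\ell=p_\ell/p_{\ell+1}$. A transfer function and its causal kernel are denoted by the same letter. On the imaginary axis,
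$$(1-\omega^N)_+\le|F_\ell|^2\le1,\qquad \lim_{\ell\to\infty}|F_\ell|^2=(1-\omega^N)_+,\qquad |H_\ell|^{-2}=\omega^N+|F_\ell|^2 .$$

We have $\int_{\mathbb R}\omega^{-2}\log(1+a^2\omega^2)\,d\omega=2\pi a$ for $\operatorname{Re}a>0$. Factoring $p_\ell$, we get $p_\ell'(0)=\frac1{2\pi}\int\omega^{-2}\log|p_\ell|^2d\omega$. By dominated convergence, as $\ell\to\infty$,
$$D_\ell:=-H_\ell'(0)=\frac1{2\pi}\int\frac{\log|H_\ell|^{-2}}{\omega^2}d\omega\to\frac N\pi,\qquad
V_\ell:=\frac1{2\pi}\int\omega^{2\beta}|H_\ell|^2d\omega\to\frac N{\pi(N-1)},\tag{5.1}$$
$$J_\ell:=D_\ell+\frac1{2\pi}\int\frac{1-|F_\ell|^2}{\omega^2}d\omega\to J:=\frac{N^2}{\pi(N-1)}.\tag{5.2}$$
All these numbers are positive.

**Lemma 1.** *Let $\ell\ge1$, and let $B,W$ be independent scalar Wiener processes. Suppose that $f^{(\beta)}=F_\ell*B$ with zero initial state, and $dY=f\,ds+dW$. Put $P(s)=\operatorname{Var}(B(s)\mid Y_{[0,s]})$ and $\bar F(r)=\int_r^\infty F_\ell$. Then*
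$$\lim_{s\to\infty}P(s)-\|\bar F\|_2^2=J_\ell.$$

*Proof.* We use the following part of Kalman–Bucy theory [11, Ch. 4]. Let $a(d/ds)f=\dot B$ with $a$ monic. Then the conditional covariance of the state converges to the stationary error covariance of the filter with the limiting gain. The characteristic polynomial $a_*$ of that filter is stable and satisfies $|a_*(i\omega)|^2=1+|a(i\omega)|^2$. Its innovation is obtained from $dY$ by the transfer function $a/a_*$.

Here $a=z^{\beta+1}p_\ell$, so $a_*=p_{\ell+1}$. The process $B$ is a linear function of the state and has no drift. Its estimate is therefore a multiple of the integrated innovation, with transfer function $cz^\beta H_\ell$. A bounded error variance forces $c=1$. Hence
$$\lim P=\frac1{2\pi}\int\frac{|1-F_{\ell+1}|^2+\omega^N|H_\ell|^2}{\omega^2}d\omega
=\frac1\pi\int\frac{\operatorname{Re}(1-F_{\ell+1})}{\omega^2}d\omega=p_{\ell+1}'(0).$$
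The last step uses $\int\omega^{-2}(1-\cos\omega r)\,d\omega=\pi r$ for $r\ge0$. In the same way,
$$\|\bar F\|_2^2=\frac1{2\pi}\int\frac{|1-F_\ell|^2}{\omega^2}d\omega=p_\ell'(0)-\frac1{2\pi}\int\frac{1-|F_\ell|^2}{\omega^2}d\omega .$$
It remains to subtract, using $D_\ell=p_{\ell+1}'(0)-p_\ell'(0)$. ∎

For $\gamma>0$ let $H^\gamma(z)=H_\ell(z/\gamma)$. For a vector function $y$ on $[0,s]$ define
$$\mathcal E_s(y)=\int_0^s\big(|y|^2-|H^\gamma*y|^2\big)-\frac\gamma{D_\ell}\Big|\int_0^s(y-H^\gamma*y)\Big|^2 .$$

**Lemma 2.** *Fix $\ell\ge0$, $M>0$ and a compact range of $\gamma$ in $(0,\infty)$. There is $c>0$ such that $\mathcal E_s(y)\ge c\int_0^s|y|^2$ for all $s\le M$ and all $y$.*

*Proof.* By scaling, take $\gamma=1$. Write $H,D$ for $H_\ell,D_\ell$. We have $|H|<1$ on $\{\operatorname{Re}z\ge0\}\setminus\{0\}$. As in network synthesis [3], remove the pole at zero from $(1+H)/(1-H)$ and put
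$$\Psi(z)=\frac{1+H(z)}{1-H(z)}-\frac2{Dz}.$$
This function is analytic in $\operatorname{Re}z\ge0$ and tends to $1$ at infinity. Its real part is positive at $z=i\omega\ne0$, so it is nonnegative in the half-plane. Thus $Q=(\Psi-1)/(\Psi+1)$ is stable and strictly proper, and $|Q(i\omega)|<1$ for $\omega\ne0$.

Convolution with $Q$ is compact on $L_2(0,M)$ and strictly decreases the norm of every nonzero function. Its norm $q$ is therefore less than one. On $L_2(0,s)$, $s\le M$, the norm is at most $q$.

Let $x(r)=D^{-1}\int_0^r(y-H*y)$, $y_1=y-x$ and $y_2=H*y-x$. Laplace transforms give $y_2=Q*y_1$. Also
$$|y_1|^2-|y_2|^2=|y|^2-|H*y|^2-D(|x|^2)' .$$
Hence $\mathcal E_s(y)=\|y_1\|^2-\|y_2\|^2\ge(1-q^2)\|y_1\|^2$. Finally, $y=y_1+D^{-1}\int(y_1-y_2)$ gives $\|y\|\le C\|y_1\|$. ∎

### 5.3. Lower bound

Fix $\ell\ge1$ and a positive step function $\gamma$ on $[0,1]$. Let $\theta$ be a Brownian motion on the unit sphere, independent of $W$:
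$$d\theta=\varsigma\,(I-\theta\theta^{\top})\,dB-\tfrac{d-1}2\,\varsigma^2\theta\,ds,\qquad\varsigma^2(s)=\gamma(s/S)^N/S .$$
Put $\theta(s)=\theta(0)$ for $s<0$. The random target is given by $u=\bar u/|\bar u|$, where
$$\bar u(s)=\int_0^\infty F_\ell(a)\,\theta\big(s-a/\gamma(s/S)\big)\,da .$$
If $\bar u=0$, set $u=\theta$.

Let $\mathcal G_s$ be generated by $B$ and $W$ up to time $s$. Then $u(s)$ and $v(s)$ are $\mathcal G_s$-measurable, and
$$\mathsf E[\theta(S)\mid\mathcal G_s]=\mu(s/S)\,\theta(s),\qquad\mu(x)=\exp\Big(-\frac{d-1}2\int_x^1\gamma^N\Big).$$
Since $|u|=|\theta|=1$ and $|v|\le1$, the maximal risk of any tracker is at least
$$\mathsf E\Big\langle\theta(S),\int_0^Sw(u-v)\Big\rangle
\ge\frac12\int_0^1\bar w(x)\mu(x)\,S\big(\mathsf E|\theta-v|^2-\mathsf E|\theta-u|^2\big)(xS)\,dx.\tag{5.3}$$
We evaluate the two terms at $s=xS$, where $x\in(0,1)$ is not a jump point. Write $\gamma=\gamma(x)$.

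*The target term.* We have $\|\theta(r)-\theta(s)\|_4\le C(|r-s|/S)^{1/2}$ and
$$\langle\theta(s),\theta(r)-\theta(s)\rangle=-\tfrac12|\theta(r)-\theta(s)|^2.$$
The kernel $F_\ell$ has integral one and decays exponentially. It follows that $|\bar u|^2-1$, and hence $u-\bar u$, is $O(1/S)$ in $L_2$, uniformly in time. Further,
$$\theta(s)-\bar u(s)=\int_0^s\bar F(\gamma(s-r))\,d\theta(r).$$
By the Itô isometry, $S\,\mathsf E|\theta-u|^2$ is uniformly bounded, and
$$S\,\mathsf E|\theta(s)-u(s)|^2\to(d-1)\gamma^{N-1}\|\bar F\|_2^2.\tag{5.4}$$

*The tracker term.* Fix $M>0$ and put $s_0=s-M$, $e=\theta(s_0)$. Let
$$\theta_1(r)=\varsigma\,(I-ee^{\top})(B(r)-B(s_0))\quad(r\ge s_0),\qquad\theta_1(r)=0\quad(r<s_0).$$
On $[s_0,s]$ we have $\theta=e+\theta_1+O(1/S)$ in $L_2$. Thus on this interval $f$ is the sum of three terms:

- a $\mathcal G_{s_0}$-measurable function;
- the $\beta$-fold integral from $s_0$ of $\int F_\ell(a)\theta_1(\cdot-a/\gamma)\,da$;
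- a remainder which is $O(1/S)$ in $L_2$.

Let $Y^*$ be the observation process with the remainder omitted. Given $B$, the Kullback divergence between the laws of $Y$ and $Y^*$ on $[0,s]$ has mean $O(\nu^{-2}S^{-2})=O(1/S)$. So for fixed $A$, uniformly over trackers,
$$\mathsf E\min\big(S|\theta(s)-v(s)|^2,A\big)=\mathsf E\min\big(S|e+\theta_1(s)-v(s;Y^*)|^2,A\big)+o(1).$$

Given $\mathcal G_{s_0}$, each of the $d-1$ coordinates orthogonal to $e$ follows the model of Lemma 1, with time scaled by $\gamma$. Given also $Y^*$, the vector $\sqrt S\,\theta_1(s)$ is therefore Gaussian, with variance $\gamma^{N-1}P(\gamma M)$ in each of these coordinates. Apply (G2), then let $A\to\infty$ and $M\to\infty$. We obtain
$$\liminf S\,\mathsf E|\theta(s)-v(s)|^2\ge(d-1)\gamma^{N-1}\lim P.\tag{5.5}$$

By (5.3)–(5.5), Fatou's lemma and Lemma 1,
$$\liminf\mathfrak r\ge\frac{d-1}2\,J_\ell\int_0^1\bar w\,\mu\,\gamma^{N-1}dx .$$
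By (5.2) we may replace $J_\ell$ with $J$.

Now take $\gamma=N\bar w/(\pi Z)$. On each interval $[x_0,1]$ with $x_0>0$, it is a uniform limit of positive step functions. The definition of $Z$ gives
$$Z'=\tfrac{d-1}2\big(J\bar w\gamma^{N-1}-\gamma^NZ\big),\qquad\text{that is,}\qquad(\mu Z)'=\tfrac{d-1}2J\bar w\mu\gamma^{N-1}.$$
Hence $\liminf\mathfrak r\ge Z(1)-\mu(x_0)Z(x_0)$. Letting $x_0\to0$ proves the lower bound.

### 5.4. The tracker

We fix, in this order, $\ell\ge0$, $\delta\in(0,1)$, a block length $M\ge2$ and a small $\alpha>0$. Below, $C$ and $c$ do not depend on $\alpha$, $S$ or $u$. The constant $C_0$ does not depend on $M$ either.

Write $D=D_\ell$ and $V=V_\ell$, and define
$$Z_*(x)^N=\delta+\frac{d-1}2NVD^{N-1}\int_0^x(\bar w+\delta)^N,\qquad\gamma=\frac{D(\bar w+\delta)}{Z_*}.$$
Then
$$\frac{\bar w}{Z_*}\le\frac\gamma D,\qquad Z_*'\ge\frac{d-1}2V\bar w\gamma^{N-1}.\tag{5.6}$$

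The tracker controls the observable quantity
$$\Delta(s)=\int_0^sw(\tilde u-v).$$
By *direct pursuit* we mean the control $v=\operatorname{sat}(2\Delta/Z_*(0))$.

Divide $[0,S]$ into blocks $[s_i,s_{i+1}]$ with $s_i=\min(iM,S)$. Let $Z_i,\gamma_i,w_i$ be the values of $Z_*,\gamma,\bar w$ at $s_i/S$. Call a block *active* if it lies in $[0,(1-1/M)S]$. On the other blocks use direct pursuit.

On an active block, let $e=\Delta(s_i)/|\Delta(s_i)|$, or a fixed unit vector if $\Delta(s_i)=0$. Put $\Pi=I-ee^{\top}$ and $y=\Pi\tilde u$. Let $\hat y=H^{\gamma_i}*y$, with the convolution started at $s_i$. Use the control
$$v=\hat y+\sqrt{1-|\hat y|^2}\;e$$
until the first time $\vartheta$ at which one of the following holds:
$$\text{(a)}\ \ \langle e,\Delta\rangle\le(1-\alpha)Z_i,\qquad\text{(b)}\ \ \int_{s_i}^\vartheta|y|^2=\alpha^2,\qquad\text{(c)}\ \ \vartheta=s_{i+1}.$$
For the rest of the block use direct pursuit. Before $\vartheta$ we have $|\hat y|\le C\alpha$, so the control is well defined for small $\alpha$.

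### 5.5. Upper bound

Call an event *overwhelming* if its probability is $1-O(S^{-p})$ for every $p$, uniformly in $u$. The error in (3.1) never exceeds $2S$, so we may work on such events. By (G1) we may assume that
$$\sup_{[0,S]}(|\zeta|+|\eta|)\le S^{-1/2}\log S .$$
In particular $|\tilde u|\le1+o(1)$. Since $u-\tilde u=(\varphi-\tilde\varphi)'$, integration by parts gives
$$\Big|\int_0^Sw(u-v)\Big|\le|\Delta(S)|+\delta+o(1).\tag{5.7}$$

*Step 1: one block.* Let $\mathcal E^{(i)}$ be the form $\mathcal E_M(y)$ on the whole $i$-th block, with $\gamma=\gamma_i$. Put
$$g_i=\frac{w_i}2\Big(1-\frac1M\Big)\min\Big(\mathcal E^{(i)},\frac{\log S}S\Big)$$
on active blocks, and $g_i=0$ otherwise. We claim that for small $\alpha$ and large $S$,
$$|\Delta(s_{i+1})|\le\max\Big\{Z_{i+1},\ |\Delta(s_i)|+\int_{s_i}^{s_{i+1}}w(|\tilde u|-1)-g_i\Big\}.\tag{5.8}$$

Under direct pursuit, $|\Delta|'\le w(|\tilde u|-1)$ whenever $|\Delta|\ge Z_*(0)/2$. If it is used from a time $r$ to the end of the block, then
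$$|\Delta(s_{i+1})|\le\max\Big\{\tfrac12Z_*(0)+o(1),\ |\Delta(r)|+\int_r^{s_{i+1}}w(|\tilde u|-1)\Big\}.\tag{5.9}$$
This proves (5.8) on inactive blocks, and also when (a) holds at $s_i$.

In the remaining case $\langle e,\Delta(\vartheta)\rangle\ge(1-\alpha)Z_i$. Let all integrals and norms be over $[s_i,\vartheta]$. For large $S$ we have $|\tilde u|\le1+\alpha$ and $|w/w_i-1|\le\alpha$. Moreover
$$\langle e,\tilde u\rangle\le|\tilde u|-\frac{|y|^2}{2(1+\alpha)},\qquad
\langle e,v\rangle\ge1-\frac{1+C\alpha}2|\hat y|^2 .$$
Consequently
$$\langle e,\Delta(\vartheta)\rangle\le|\Delta(s_i)|+\int w(|\tilde u|-1)-\frac{w_i}2\int\big(|y|^2-|\hat y|^2\big)+C\alpha\|y\|^2,$$
$$|\Pi\Delta(\vartheta)|\le w_i\Big|\int(y-\hat y)\Big|+C\alpha\|y\|.$$
We also have
$$|\Delta(\vartheta)|\le\langle e,\Delta(\vartheta)\rangle+\frac{|\Pi\Delta(\vartheta)|^2}{2(1-\alpha)Z_i}.$$
Combining these three bounds with the first inequality in (5.6), we get
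$$|\Delta(\vartheta)|\le|\Delta(s_i)|+\int w(|\tilde u|-1)-\frac{w_i}2\mathcal E_{\vartheta-s_i}(y)+C\alpha\|y\|^2 .$$
On active blocks $w_i\ge M^{-m}$. By Lemma 2, for small $\alpha$ the last term is at most $w_i\mathcal E_{\vartheta-s_i}(y)/(2M)$.

In case (c) this is (5.8). In case (b) we have $\mathcal E_{\vartheta-s_i}(y)\ge c\alpha^2\ge S^{-1}\log S$, and (5.8) follows from (5.9). In case (a),
$$|\Delta(\vartheta)|\le(1-\alpha)Z_i+C\alpha^2\le(1-\alpha/2)Z_i ,$$
and (5.9) gives $|\Delta(s_{i+1})|\le Z_i$. The claim is proved.

Iterating (5.8) from $\Delta(0)=0$, we obtain
$$|\Delta(S)|\le\max_l\Big\{Z_l+\int_{s_l}^Sw(|\tilde u|-1)-\sum_{i\ge l}g_i\Big\}.\tag{5.10}$$

*Step 2: the length of the estimated path.* We show that on an overwhelming event, for all $l$,
$$\int_{s_l}^Sw(|\tilde u|-1)\le\frac{d-1}2a_\kappa\int_{s_l/S}^1\bar w+o(1).\tag{5.11}$$

Put $\rho=1-|u_0|^2$. Since $u_0'(s)=\int\kappa'(r)\big(u(s-r)-u_0(s)\big)dr$, the Cauchy–Schwarz inequality gives $|u_0'|^2\le C\rho$. From $|\tilde u|^2=1+2\langle u_0,\eta\rangle+|\eta|^2-\rho$ we get, for small $|\eta|$,
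$$|\tilde u|-1\le-\frac\rho3+\langle u_0,\eta\rangle+\frac12\big(|\eta|^2-\langle u_0,\eta\rangle^2\big)+C|\eta|^3 .$$
Multiply by $w$ and integrate over $[s_l,S]$. The cubic term contributes $o(1)$.

The quadratic term has mean at most $a_\kappa(d-1+\rho)/(2S)$. Its centred integral has variance $O(1/S)$, because $\eta$ has a finite range of dependence. By (G3) that integral is $o(1)$ on an overwhelming event.

After integration by parts, the linear term equals $-\int w\langle u_0',\zeta\rangle+o(1)$. This integral is centred Gaussian with variance at most $CS^{-1}\int w\rho$. On an overwhelming event it is therefore at most
$$\Big(CS^{-1}\int w\rho\Big)^{1/2}\log S\le\frac14\int w\rho+o(1).$$
The term $-\rho/3$ absorbs all the contributions containing $\rho$. A union bound over $l$ proves (5.11).

*Step 3: the gain from filtering.* Condition on the observations up to the start $s_i$ of an active block. Then $y$ is a fixed function plus $\Pi\eta_i$, where
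$$\eta_i(s)=\nu\int_{s_i}^s\kappa^{(\beta)}(s-r)\,dW(r).$$
For each of the $d-1$ coordinates of $\Pi\eta_i$, with integrals over the block,
$$\mathsf E\!\int\eta_i^2\ge\frac{(M-1)a_\kappa}S,\qquad
\mathsf E\!\int(H^{\gamma_i}*\eta_i)^2\le\frac{MV\gamma_i^{N-1}}S,\qquad
\mathsf E\Big(\int(\eta_i-H^{\gamma_i}*\eta_i)\Big)^2\le\frac{4\|\kappa^{(k)}\|_2^2}S .$$
The last two bounds follow from Parseval's identity, since the Fourier transforms of $\kappa$ and $H^{\gamma_i}$ are bounded by one.

The variable $S\,\mathcal E_M(\Pi\eta_i)$ has a bounded second moment, so truncating it at $\log S$ changes its mean by $o(1)$. By Lemma 2 and (G2),
$$\mathsf E[g_i\mid Y_{[0,s_i]}]\ge\frac{d-1}2\,\frac MS\,w_i\big(a_\kappa-V\gamma_i^{N-1}\big)-\frac{C_0}S .$$

We have $0\le g_i\le S^{-1}\log S$. By Azuma's inequality, on an overwhelming event all the sums $\sum_{i\ge l}g_i$ are within $S^{-1/4}$ of the corresponding sums of conditional means. Passing from Riemann sums to integrals gives
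$$\sum_{i\ge l}g_i\ge\frac{d-1}2\int_{s_l/S}^1\bar w\big(a_\kappa-V\gamma^{N-1}\big)-\frac{C_0}M-o(1).\tag{5.12}$$

*Step 4: conclusion.* Insert (5.11) and (5.12) in (5.10). The terms with $a_\kappa$ cancel, and the second inequality in (5.6) gives $|\Delta(S)|\le Z_*(1)+C_0/M+o(1)$. By (5.7),
$$\limsup\mathfrak r\le Z_*(1)+\delta+C_0/M .$$
Let $M\to\infty$, then $\delta\to0$, then $\ell\to\infty$. By (5.1), $Z_*(1)\to Z(1)$. Proposition 2 is proved. ∎

**Remark 2.** The polynomial $p_1$ is the characteristic polynomial of the Kalman gain in [6], with $k$ replaced by $k+1$ and with unit ratio of intensities. For $\ell=0$ we have $D_0=1/\sin(\pi/N)$ and $V_0=D_0/N$. So the construction with this gain already attains the minimax risk up to the factor
$$\frac{\pi/N}{\sin(\pi/N)}\Big(1-\frac1N\Big)^{1/N},$$
which is less than $1.034$ for every $k$.

## 6. Tracking with a margin

This section proves Theorem 2. Put
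$$h=\big(\sigma^2/(L^2n)\big)^{1/(2\beta+1)},\qquad\tau=h\,\psi(\varepsilon)^{1/(2\beta+1)}.$$
For $\varepsilon\ge\varepsilon_n$ we must show that $R_n^j(t,\varepsilon)\asymp\tau(\tau/\varepsilon)^m$. In this range $\tau/\varepsilon$ is bounded, and at $\varepsilon=\varepsilon_n$ we have $\tau\asymp\varepsilon_n$.

The case $\varepsilon<\varepsilon_n$ then follows. The lower bound holds because the risk is nonincreasing in $\varepsilon$. For the upper bound, divide the tracker with margin $\varepsilon_n$ by $1+\varepsilon_n$. This changes its derivatives by $O(\varepsilon_n)$.

### 6.1. Lower bound

For every $x\le t$,
$$R_n^j(t,\varepsilon)\ge R_n^j(x,0)-L\varepsilon x^{m+1}/(m+1)!\,.\tag{6.1}$$
To see this, keep only the targets that vanish on $[0,t-x]$. Replace a tracker $\hat f[Y]$ by $(\hat f[Y]-\hat f[-Y])/2$, and average it over the noise on $[0,t-x]$. By symmetry and convexity, these operations preserve the constraint and do not increase the maximal risk. The new tracker vanishes on $[0,t-x]$. Dividing it by $1+\varepsilon$ gives (6.1).

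By (3.1) and Propositions 1 and 2, there is $c>0$ such that $R_n^j(x,0)\ge c\,x^m\lambda(x)$ whenever $x/h$ is large enough, where
$$\lambda(x)=h\big(\log(x/h)\big)^{1/(2\beta+1)}\quad(d=1),\qquad\lambda(x)=h(x/h)^{1/N}\quad(d\ge2).$$

Take $x=c_1\tau/\varepsilon$, with $c_1<1$ so small that $x\le t$ and $Lc_1\le\frac c2c_1^{1/N}$. If $\varepsilon$ is below some $\varepsilon_0>0$, then $x/h$ is large and $\lambda(x)\ge c_1^{1/N}\tau$. So (6.1) gives $R_n^j(t,\varepsilon)\ge\frac c2c_1^{1/N}\tau x^m$, as required. For $\varepsilon\ge\varepsilon_0$, the assertion is the classical lower bound [18].

### 6.2. Upper bound

Take $\lambda=C_1\tau$ as the unit of time, and take $\delta=1$. Choose the constant $C_1\ge1$ so large that $d\,a_\kappa\nu^2\le1/(2\psi(\varepsilon))$. In these units we need an error $O(\varepsilon^{-m})$, uniformly in time.

*Step 1: the highest derivative.* Define $\varphi_1$ by
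$$\varphi_1'=(1+\varepsilon/2)\operatorname{sat}(\tilde\varphi-\varphi_1),\qquad\varphi_1(0)=0.$$
We claim that for every $p\ge2$, uniformly in $u$, $s$ and $\varepsilon$,
$$\|\varphi_1(s)-\varphi(s)\|_p\le C_p.\tag{6.2}$$
It is enough to show that
$$|\varphi_1(s)-\varphi(s)|\le2+|\zeta(s)|+\sup_{i\ge1}\big(M_i-(i-1)/4\big)\tag{6.3}$$
for some variables $M_i\ge0$ with $\|M_i\|_p\le C_p\sqrt i$ for all $p$. Indeed, Markov's inequality then bounds $\sum_i\mathsf E\big(M_i-(i-1)/4\big)_+^p$.

For $d=1$, the argument for (4.4) gives
$$|\varphi_1(s)-\varphi(s)|\le2+\sup_{r\le s}\big(|\zeta(r)|-\varepsilon(s-r)/2\big).$$
Take $M_i=\sup_{[s-i/\varepsilon,\,s]}|\zeta|$. Its moments are bounded by (G1), since $\nu^2\log(2/\varepsilon)\le1$.

For $d\ge2$, consider the last time at which $|\tilde\varphi-\varphi_1|\le1$. This gives
$$|\tilde\varphi(s)-\varphi_1(s)|\le1+\sup_{r\le s}\int_r^s\big(|\tilde u|-1-\varepsilon/2\big).$$
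Since $|\tilde u|\le(1+|\tilde u|^2)/2$ and $\mathsf E|\eta|^2\le\varepsilon/2$, the integrand is at most $U-\varepsilon/4$, where
$$U=\langle u_0,\eta\rangle+\tfrac12\big(|\eta|^2-\mathsf E|\eta|^2\big).$$
The process $U$ is centred, has range of dependence one, and satisfies $\|U(r)\|_p\le C_p\sqrt\varepsilon$. Take $M_i=\sup_{s-i/\varepsilon\le r\le s}|\int_r^sU|$. Split the integral into even and odd unit intervals and one incomplete interval. The Doob and Marcinkiewicz–Zygmund inequalities bound the first two parts by $C_p\sqrt i$ in $L_p$. The third is at most $C_p(i/\varepsilon)^{1/p}\sqrt\varepsilon\le C_p\sqrt i$. This proves (6.3), and hence (6.2).

*Step 2: the lower derivatives.* Let $K$ be a smooth function on $\mathbb R$, supported in $[0,1]$, with $\int K=1$ and with vanishing moments of orders $1,\dots,k$. Put
$$\check f(s)=\int_0^sK(s-r)\,dY(r).$$
Taylor's formula gives $\|\check f^{(j)}(s)-f^{(j)}(s)\|_p\le C_p$ for $j\le k$. By (6.2), the observable process $q=\check f^{(k)}-\varphi_1$ has uniformly bounded moments of every order.

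Split it according to size:
$$q=\sum_{i\ge0}q_i,\qquad q_0=q\,1_{\{|q|\le1\}},\qquad q_i=q\,1_{\{2^{i-1}<|q|\le2^i\}}\quad(i\ge1).$$
Let $x_i=4^{i+1}\|K'\|_1/\varepsilon$ and $K_i(r)=x_i^{-1}K(r/x_i)$. Define the tracker, with zero initial state, by
$$\hat f^{(k)}=\varphi_1+\sum_{i\ge0}K_i*q_i .$$
On every path, the Lipschitz constant of $\hat f^{(k)}$ is at most
$$1+\frac\varepsilon2+\sum_{i\ge0}\frac{2^i\|K'\|_1}{x_i}=1+\varepsilon .$$

The difference $\check f^{(j)}-\hat f^{(j)}$ is the $m$-fold integral of $\sum_i(q_i-K_i*q_i)$. By the moment conditions on $K$, its $i$-th term is the convolution of $q_i$ with a measure on $[0,x_i]$ of total variation at most $Cx_i^m$. Also $\|q_i(s)\|_2\le C_p2^{-ip}$ for every $p$. Taking $p=2k+1$, we get
$$\|\check f^{(j)}(s)-\hat f^{(j)}(s)\|_2\le C\sum_{i\ge0}x_i^m2^{-ip}\le C\varepsilon^{-m}.$$
In the original units the error is $O(\tau^{m+1}\varepsilon^{-m})$, for all $j$ and all times. Theorem 2 is proved. ∎

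## 7. Concluding remark

An on-line estimator can attain the classical nonparametric rate, but not while staying in the class of the function it tracks. Theorem 1 gives the exact price of this restriction, and Theorem 2 shows how a margin reduces it.

Three questions are left open. We have not found the exact constant for a general positive margin. For $d\ge2$, our tracker with the exact constant depends on $t$ and $j$, and a single tracker is shown to be optimal only in order. Non-integer $\beta$ and non-Gaussian noise are not treated.
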